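\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
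\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{\bfseries Near-Optimal Reductions from Nonlinear to Linear Welfare in Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy learning with nonlinear welfare is a nonconvex problem, whereas linear welfare can be maximized exactly over many policy classes. This paper determines how many calls to a linear welfare solver a nonlinear criterion requires, in the worst case over policy classes, when lotteries over policies are allowed. For every Lipschitz function of a fixed number of outcome moments, the answer is a geometric quantity that we call the certificate number, up to logarithmic factors and a constant factor in the accuracy. One procedure attains this bound for all such criteria. The lower bound holds in suitably rich populations, needs no complexity assumption, and covers randomized procedures and classes of logarithmic VC dimension. For generic smooth criteria without critical points, and with root-$N$ moment estimates, root-$N$ regret costs $N^{k/4}$ calls up to logarithms. Here $k$ is the largest number of directions tangent to an indifference surface in which welfare is strictly convex. For Wasserstein-Lipschitz functionals of the distribution of a bounded outcome, with any finite number of treatments allowed, polynomially many calls suffice if and only if the certificate number is polynomial. Gini welfare requires $\exp(\Theta(\eps^{-1/2}))$ calls for regret $\eps$, even with a binary treatment.
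\end{abstract}

\noindent\textbf{Keywords:} Policy Learning; Nonlinear Welfare; Oracle Complexity; Global Optimization; Oracle Inequality

\section{Introduction}

Much of the theory of treatment choice concerns a planner who maximizes an average. Let $X\in\mathcal X$ be a vector of characteristics and $Y^*(t)$ the potential outcome under treatment $t$. A policy $\pi$ maps characteristics to treatments and must belong to a class $\Pi$. Under the criterion
\[
W(\pi)=\E[Y^*(\pi(X))],
\]
empirical welfare maximization is a weighted classification problem. Exact solvers for this problem are available for linear eligibility scores, monotone rules and decision trees.

Planners concerned with inequality or risk use criteria that are not averages. Three examples are
\[
\frac{\E[Y^*(\pi(X))1\{X\in A\}]}{\E[Y^*(\pi(X))]},\qquad
-\frac{\E[Y^*(\pi(X))^2]}{\E[Y^*(\pi(X))]^2},\qquad
\int_0^1 P\bigl(Y^*(\pi(X))>y\bigr)^2dy.
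\]
The first is the income share of a group, the second ranks policies by the coefficient of variation, and the third is Gini welfare. \citet{AWZ} establish an oracle inequality for a broad family of nonlinear criteria. Their guarantee concerns a global maximizer of estimated welfare in each sieve class. They approximate this maximizer by a multistart search, and they identify its computation as a remaining challenge.

We ask how many linear welfare problems must be solved in order to solve a nonlinear one, and we answer the question criterion by criterion. Consider first
\begin{equation}\label{eq:model}
W(\pi)=\Phi(\mu(\pi)),\qquad \mu(\pi)=\E[m(Y^*(\pi(X)),X)]\in\R^p,
\end{equation}
where $m$ is known and $\Phi$ is an arbitrary Lipschitz function. The planner reaches $\Pi$ through a linear welfare solver and may use a lottery over policies in $\Pi$. For a known population, let $Q_\Phi(\eps)$ be the least number of calls with which some procedure attains regret at most $\eps$, with probability at least $1/2$, on every class whose moment vectors lie in a given convex domain.

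The relevant feature of $\Phi$ is its \emph{certificate number} $\Cert_\Phi(\eps)$. This is the number of linear welfare bounds needed to prove that a value is optimal to within $\eps$, by someone who already knows the feasible set of moments. We show that finding the optimum takes hardly more calls than proving it:
\begin{equation}\label{eq:main}
\frac{\Cert_\Phi(8\eps)}{8p\log(2/\eps)}-1\ \le\ Q_\Phi(\eps)\ \le\ Cp^2\log^3(2/\eps)\,\Cert_\Phi(\eps/19).
\end{equation}
Here $\Phi$ and its domain are normalized as in Assumption~\ref{ass:basic}, and $C$ is universal. The upper bound holds in every population. It is attained by one procedure, which is not told the certificate number and which tolerates estimated moments. The lower bound holds in populations that can generate the whole domain, in the sense of Assumption~\ref{ass:rich}. It remains valid if each call may solve an arbitrary concave maximization problem over the lotteries on $\Pi$.

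The certificate number can often be calculated. For generic smooth criteria without critical points it has order $\eps^{-k/2}$, where $k$ is read off the Hessian of $\Phi$ along its indifference surfaces. For the coefficient of variation, which \citet{AWZ} use in their application, root-$N$ regret takes $N^{1/4}$ calls up to logarithms. A version of \eqref{eq:main} also covers functionals of the entire outcome distribution. For Gini welfare, any learner that makes polynomially many calls has worst-case regret of order at least $(\log N)^{-2}$, on classes where the statistical rate is nearly $N^{-1/2}$.

\textit{Related Literature.} The regret analysis of treatment rules goes back to \citet{Manski}. For linear welfare, \citet{KT18}, \citet{AW}, \citet{MT} and \citet{ZAW} combine regret bounds with exact optimization methods. Nonlinear criteria are treated by \citet{Wang}, \citet{KT21}, \citet{FQX}, \citet{Terschuur} and \citet{AWZ}. These papers mainly concern statistical error. We study the optimization that their guarantees presuppose.

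Reductions to linear problems are known for particular shapes of objective. \citet{Narasimhan} handle concave and ratio-of-linear measures of classification performance, and \citet{Agarwal} handle linear fairness constraints. For low-dimensional nonconcave objectives one can search over a grid \citep{MS}, or approximate the whole feasible set by $O(\eps^{-(p-1)/2})$ halfspaces \citep{Dudley}. Placing the grid only on the directions of unfavorable curvature is an idea of \citet{Vavasis} for quadratic programs. On the negative side, \citet{Brieden} give oracle lower bounds for norm maximization, and \citet{Das} prove conditional hardness of norm maximization over zonotopes. These results address a given objective or the worst member of a family. Inequality \eqref{eq:main} is nearly tight for each objective separately, and Example~\ref{ex:holes} shows that it can improve exponentially on every decomposition into quasi-concave pieces.

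Our proofs borrow from learning theory. That certificates govern query complexity is a principle from exact learning \citep{Hegedus,Hellerstein}. Our weight updates are those of Winnow \citep{Littlestone}, and \citet{Clarkson} uses similar reweighting to approximate polytopes. The near-unanimous vote in Step~3 below resembles the use of Helly numbers by \citet{HLM}. The lower bound hides one good point, as is usual in oracle arguments. Its difficulty is that a solver accepts individual-level weights, which could single out the hidden policy, while the class must stay small for the statistical problem to be easy.

Section~\ref{sec:proc} presents the procedure, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:est} adds sampling error and derives an oracle inequality. Section~\ref{sec:prop} calculates certificate numbers and treats distributional criteria. Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

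\section{A Universal Reduction Procedure}\label{sec:proc}

Treatments take $J\ge2$ values. A \emph{lottery} $\rho$ is a finitely supported distribution on $\Pi$, from which a policy is drawn independently for each individual. Its moment vector is $\mu(\rho)=\sum_\pi\rho(\pi)\mu(\pi)$ and its welfare is $W(\rho)=\Phi(\mu(\rho))$. We measure regret against the best lottery on $\Pi$:
\[
\Reg(\rho)=\sup_{\rho'}W(\rho')-W(\rho)\ \ge\ \sup_{\pi\in\Pi}W(\pi)-W(\rho).
\]
Throughout, $\|\cdot\|$ is the supremum norm, $B(a,r)$ is its closed ball, and $0<\eps\le1/2$.

\begin{assumption}\label{ass:basic}
A known compact convex set $\D\subset[0,1]^p$ contains $\mu(\pi)$ for every $\pi\in\Pi$. The function $\Phi$ is known and satisfies $|\Phi(x)-\Phi(y)|\le\|x-y\|$ on $\R^p$.
\end{assumption}

Any Lipschitz criterion on a compact convex domain takes this form after rescaling and extension.

A \emph{call} to the solver supplies a distribution $\nu$ on $\mathcal X$ and a bounded function $w$. It returns a policy in $\Pi$ that maximizes $\int w(x,\pi(x))\,d\nu(x)$. We assume that these maxima are attained, as they are when $\nu$ is an empirical distribution. Ties may be broken arbitrarily. A procedure has no other information about $\Pi$.

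\begin{defn}\label{def:cert}
Let $\K\subset\D$ be nonempty and convex, and write $h_\K(u)=\sup_{x\in\K}u^\top x$. Vectors $u_1,\ldots,u_n$ form an \emph{$\eta$-certificate} for $\K$ if, for all $x\in\D$,
\[
u_j^\top x\le h_\K(u_j)\ \text{ for every }j\quad\Longrightarrow\quad \Phi(x)\le\sup_\K\Phi+\eta .
\]
For $\eta>0$, the \emph{certificate number} $\Cert_\Phi(\eta)$ is the least $n\ge1$ such that every such $\K$ has an $\eta$-certificate of size at most $n$.
\end{defn}

In words, any alternative that beats the menu $\K$ by more than $\eta$ must also beat it for one of $n$ utilitarian planners, with utilities $u_j^\top m$. The planners may be chosen after seeing $\K$. A learning procedure does not have this advantage.

Let $\hat\mu$ be an estimator of the form
\begin{equation}\label{eq:scores}
\hat\mu(\pi)=\frac1{|I|}\sum_{i\in I}\hat\Gamma_i(\pi(X_i)),\qquad \hat\Gamma_i(t)\in\R^p,
\end{equation}
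computed from a sample $I$ and extended linearly to lotteries. If the population is known, take $\hat\mu=\mu$. In either case, one call maximizes $u^\top\hat\mu(\pi)$ for any given $u$.

For a mesh $\eps$, let $G\subset\D$ be an $\eps$-net of $\D$ with $|G|\le(2/\eps)^p$, and put
\[
\mathcal U=\{u\in(\eps/p)\Z^p:\|u\|_1\le1\},\qquad
\mathcal H=\bigl\{\{x:u^\top x\ge b\}:u\in\mathcal U,\ b\in\eps\Z\cap[-2,2]\bigr\}.
\]
The \emph{test of level $s$} maintains a set $S\subset G$ of discovered points, a set $R\subset G$ of high-welfare points not yet ruled out, and a weight on each halfspace in $\mathcal H$. A large weight marks a halfspace that is conjectured to be infeasible.

To \emph{query $u$} means the following. Call the solver to obtain a maximizer $\pi$ of $u^\top\hat\mu$, and let $x\in G$ be nearest to $\hat\mu(\pi)$. If $\|x-\hat\mu(\pi)\|>2\eps$, abandon this mesh and take $\pi$ as its output. Otherwise add $x$ to $S$, record $\pi$ with it, and set to zero the weight of every halfspace that contains $x$.

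The test starts with $S=\emptyset$, all weights equal to $1/|\mathcal H|$, and $R=\{a\in G:\Phi(a)>s+13\eps\}$. It queries $u=0$ and then repeats four steps.
\begin{enumerate}[label=\textit{Step \arabic*.},leftmargin=4em]
\item If some $a\in G$ with $\Phi(a)>s$ is within $\eps$ of a convex combination of points of $S$, report \emph{attained} and return the corresponding lottery, using at most $p+1$ points. Otherwise, if $R=\emptyset$, report \emph{excluded}.
\item While there is $a\in G$ with $\Phi(a)>s+5\eps$ such that the halfspaces containing $B(a,\eps)$ have total weight below $1$, double the weights of those halfspaces.
\item Let $M$ consist of the points $x\in G$ for which the halfspaces containing $x$ have total weight below $1/(p+1)$. Choose $u\in\mathcal U$ to maximize
\[
\bigl|\{a\in R:\ u^\top a\ge h_{\conv M}(u)+5\eps\}\bigr| .
\]
\item Query $u$, obtaining $\pi$. Delete from $R$ every $a$ with $u^\top a>u^\top\hat\mu(\pi)+2\eps$.
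\end{enumerate}

The level $\min_G\Phi-\eps$ is always attained and the level $\max_G\Phi$ is always excluded. Bisection therefore produces an attained level $s_-$ and an excluded level $s_+\le s_-+\eps$. The output for this mesh is the lottery found at $s_-$. The full procedure does this for each mesh $\eps,2\eps,4\eps,\ldots$ not exceeding $1/2$, and returns the output $\hat\rho$ with the largest value of $\Phi(\hat\mu(\cdot))$.

\begin{thm}\label{thm:upper}
Suppose Assumption~\ref{ass:basic} holds, and let $\delta=\sup_{\pi\in\Pi}\|\hat\mu(\pi)-\mu(\pi)\|$. The procedure makes at most $Cp^2\log^3(2/\eps)\,\Cert_\Phi(\eps)$ calls, where $C$ is universal. It returns a lottery on at most $p+1$ policies with
\[
\Reg(\hat\rho)\le\underbrace{19\eps}_{\mathrm{optimization\ error}}+\underbrace{40\delta}_{\mathrm{estimation\ error}} .
\]
\end{thm}

Each query makes progress in one of two ways. If the answer lies in $M$, a fraction $1/\Cert_\Phi(\eps)$ of $R$ is ruled out. If it lies outside $M$, it destroys weight $1/(p+1)$, and little weight is ever created. The two costs add, so the bound is linear in the certificate number.

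\begin{rem}
The procedure uses neither $\Cert_\Phi$, nor $\delta$, nor the VC dimension of $\Pi$. Given the nets and the values of $\Phi$, its bookkeeping consists of $(2/\eps)^{O(p)}$ arithmetic operations and linear programs of that size. For fixed $p$ this is polynomial in $1/\eps$.
\end{rem}

\begin{rem}\label{rem:det}
If $\Phi$ is quasi-convex on $\D$, some policy in the support of $\hat\rho$ is at least as good as $\hat\rho$. Selecting the one with the largest estimated welfare gives a deterministic policy and adds at most $2\delta$ to the regret. This applies to all three examples in the Introduction.
\end{rem}

\section{Optimality of the Procedure}\label{sec:lower}

No lower bound is possible if treatments do not affect the moments. We therefore ask that the population be able to generate the domain.

\begin{assumption}[Rich population]\label{ass:rich}
The following conditions hold.
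\begin{enumerate}[label=(\roman*)]
\item $X=(X_1,X_2)$ has independent components, uniform on $\{1,\ldots,n_0\}$ and on $[0,1]$. The vectors $\E[m(Y^*(t),X)\mid X]$ depend only on $(X_1,t)$ and have norm at most $b_0$, where $b_0\ge1$.
\item $\D$ contains a ball $B(x_0,r_0)$ with $r_0>0$.
\item There is $\theta>0$ such that each point of $\D$ is the moment vector of a randomized assignment, depending on $X_1$, that gives every treatment probability at least $\theta$.
\end{enumerate}
\end{assumption}

A binary treatment suffices for every convex body $\D\subset(0,1)^p$. Take $p$ groups, $Y^*(t)=t$ and $m_j(y,x)=p\,y\,1\{x_1=j\}$, so that $\mu$ is the vector of group means.

\begin{thm}\label{thm:lower}
Let $\Phi$ and $\D$ be as in Assumption~\ref{ass:basic}, suppose Assumption~\ref{ass:rich} holds, and put $\Lambda=p\log(2/\eps)$. There is a random finite policy class $\Pi$, with a solver, such that $\mu(\pi)\in\D$ for all $\pi\in\Pi$,
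\begin{equation}\label{eq:size}
\log|\Pi|\le C\bigl\{(p+\theta^{-4})\Lambda+\log(n_0Jb_0/r_0)\bigr\},
\end{equation}
and every randomized procedure that makes at most $q$ calls satisfies
\[
P\Bigl(\hat\rho\text{ is a lottery on }\Pi\text{ and }W(\hat\rho)\ge\max_{\pi\in\Pi}W(\pi)-\eps\Bigr)\le\frac{4(q+1)\Lambda}{\Cert_\Phi(8\eps)} .
\]
Here $C$ is universal. The conclusion holds even if the procedure knows the population, and even if each call may maximize a continuous quasi-concave function of the individual assignment probabilities over all lotteries on $\Pi$.
\end{thm}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give \eqref{eq:main}. The upper bound competes with the best lottery, while the lower bound applies already to competing with the best deterministic policy. The last sentence of Theorem~\ref{thm:lower} covers methods that solve a sequence of concave relaxations or surrogates over the lotteries on $\Pi$.

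\section{Estimation of Welfare and the Oracle Inequality}\label{sec:est}

In this section the treatment is binary and we observe an i.i.d.\ sample $(Y_i,X_i,T_i)_{i=1}^N$ with $N\ge4$. The criterion, its domain and the population are fixed, and constants may depend on them. Write $\hat\mu_I$ for the estimator \eqref{eq:scores} computed from the subsample $I$ alone.

\begin{assumption}\label{ass:scores}
There are constants $C_1,C_2,C_3>0$ such that, for all $I$, all $u>0$, all $V\ge1$ and every class with $\VC(\Pi)\le V$,
\[
P\Bigl(\sup_{\pi\in\Pi}\|\hat\mu_I(\pi)-\mu(\pi)\|>C_1\sqrt{V/|I|}+u\Bigr)\le C_2\exp(-C_3|I|u^2).
\]
\end{assumption}

Under unconfoundedness, overlap and bounded $m$, inverse probability weighting with a known propensity score satisfies this assumption. This follows from the maximal inequality for VC classes and the bounded difference inequality; see \citet{KT18}. With an unknown propensity score, the cross-fitted doubly robust scores of \citet{AW} also have the form \eqref{eq:scores}, and the assumption then restricts the nuisance errors. The policy-dependent calibration weights of \citet{AWZ} do not have this form.

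\begin{cor}\label{cor:stat}
Let $\Phi$ and $\D$ be as in Assumption~\ref{ass:basic}. Consider the guarantee
\begin{equation}\label{eq:guarantee}
\E[\Reg(\hat\rho)]\le C_0\sqrt{\VC(\Pi)/N}\quad\text{for every $\Pi$ with $\VC(\Pi)\ge1$ and moments in $\D$.}
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{ass:scores}, the procedure with $\eps=N^{-1/2}$ satisfies \eqref{eq:guarantee} for some $C_0$, with at most $C\,\Cert_\Phi(N^{-1/2})\log^3N$ calls.
\item Under Assumption~\ref{ass:rich}, for every $C_0$ there are $c,C>0$ such that, for large $N$, every learner satisfying \eqref{eq:guarantee} makes at least $c\,\Cert_\Phi\bigl(C\sqrt{\log N/N}\bigr)/\log N-1$ calls in the worst case.
\end{enumerate}
\end{cor}

Part (ii) depends on \eqref{eq:size}. The hard classes have VC dimension $O(\log N)$, so their statistical error does not mask the optimization error.

The procedure can replace exact maximization in the cross-validation scheme of \citet{AWZ}. Take sieve classes $\Pi_1,\ldots,\Pi_L$ and a fixed number $K\ge2$ of equal folds $I_1,\ldots,I_K$. Let $\hat\rho_{\ell k}$ be the output on $\Pi_\ell$ with $\eps=N^{-1/2}$, computed without fold $k$, and put $\hat W_{\ell k}=\Phi(\hat\mu_{I_k}(\hat\rho_{\ell k}))$. Choose $\hat\ell$ to maximize $K^{-1}\sum_k\hat W_{\ell k}-\log\ell/\sqrt N$, and then $\hat k$ to maximize $\hat W_{\hat\ell k}$.

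\begin{cor}\label{cor:cv}
Suppose Assumption~\ref{ass:scores} holds, and each $\Pi_\ell$ satisfies Assumption~\ref{ass:basic} and $\VC(\Pi_\ell)\ge1$. This scheme makes at most $CL\,\Cert_\Phi(N^{-1/2})\log^3N$ calls, and for every benchmark policy $\pi^*$,
\[
\E\bigl[W(\pi^*)-W(\hat\rho_{\hat\ell\hat k})\bigr]\le\min_{\ell\le L}\Biggl\{\underbrace{W(\pi^*)-\sup_{\pi\in\Pi_\ell}W(\pi)}_{\mathrm{approximation\ error}}+C\sqrt{\frac{\VC(\Pi_\ell)}N}+\frac{2\log\ell}{\sqrt N}\Biggr\}.
\]
\end{cor}

\section{Properties of the Certificate Number}\label{sec:prop}

We begin with smooth criteria. Suppose that $\D$ has nonempty interior, that $\Phi$ is $C^2$ near $\D$, and that $\nabla\Phi\ne0$ on $\D$. Restrict the quadratic form $\nabla^2\Phi(x)$ to the tangent space $\nabla\Phi(x)^\perp$ of the indifference surface. Let $k_+$ be the largest number of positive eigenvalues of this form over $x\in\D$, and let $k_0$ be the largest number of nonnegative eigenvalues. A positive eigenvalue marks a direction in which the planner dislikes mixing two equally good alternatives.

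\begin{thm}\label{thm:curv}
Under these conditions there are $c,C>0$ such that, for small $\eps$,
\[
c\,\eps^{-k_+/2}\le\Cert_\Phi(\eps)\le C\eps^{-k_0/2}.
\]
Among such criteria, those with $k_+=k_0$ form an open and dense set in the $C^2$ topology.
\end{thm}

When $k_+=k_0=k$, Corollary~\ref{cor:stat} shows, under its assumptions, that the guarantee \eqref{eq:guarantee} costs $N^{k/4}$ calls up to logarithmic factors. The exponent depends on curvature, however many moments enter the criterion.

\begin{example}[Income shares]
The criterion $x_1/x_2$, with $x_2$ bounded below by a positive constant, is quasi-concave. Lemma~\ref{lem:calc}(ii) gives $\Cert_\Phi\equiv1$, so $O(\log^3N)$ calls suffice.
\end{example}

\begin{example}[Coefficient of variation]
Let $m=(y,y^2)$ and $\Phi(x)=-x_2/x_1^2$ on $[1/3,1]\times[1/9,1]$, up to scale. The tangent vector $v=(1,2x_2/x_1)$ satisfies $v^\top\nabla^2\Phi\,v=2x_2/x_1^4>0$, so $k_+=k_0=1$. Two groups with potential outcomes $(1/3,2/3)$ and $(1/3,1)$ generate a nondegenerate parallelogram of moments, and Assumption~\ref{ass:rich} holds on a ball in its interior. Thus $N^{1/4}$ calls are sufficient and, in the worst case, necessary, up to logarithms. By Remark~\ref{rem:det}, the output can be deterministic.
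\end{example}

\begin{example}[Intermediate parameters]
In the model of \citet{AWZ}, welfare is $\Psi(\beta^*(\rho);\rho)$. Here $\Psi(\beta;\rho)$ is an expected utility, and $\beta^*(\rho)$ solves $\Xi(\beta;\rho)=0$ for a vector $\Xi$ of expected estimating functions. Suppose that $\beta$ ranges over $[0,1]^r$ and that the integrands are bounded. Suppose also that, for all lotteries, $\Psi$ and $\Xi$ are $\lambda$-Lipschitz in $\beta$ and $\|\Xi(\beta;\rho)\|\ge\|\beta-\beta^*(\rho)\|/\lambda$. Then
\[
W(\rho)=\max_\beta\bigl\{\Psi(\beta;\rho)-\lambda^2\|\Xi(\beta;\rho)\|\bigr\}.
\]
Restricting $\beta$ to a grid approximates $W$, within $O(\eps)$, by a maximum of $O(\eps^{-r})$ concave Lipschitz functions of $O(\eps^{-r})$ moments. By Lemma~\ref{lem:calc}(ii) and Theorem~\ref{thm:upper}, polynomially many calls suffice for fixed $r$.
\end{example}

\begin{example}[Few calls, many pieces]\label{ex:holes}
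Let $\D=[0,1]^p$, $Z=\{0,\frac12,1\}^p\setminus\{0,1\}^p$ and $\Phi(x)=\min\{1/5,\dist(x,Z)\}$. A convex set on which $\Phi\le s<1/5$ is connected, so it lies in a single cube $B(z,s)$ with $z\in Z$. Hence $\Cert_\Phi\le2p$, and $O(p^3\log^3(2/\eps))$ calls suffice. However, $\Phi=1/5$ at the vertices of $\D$, and $\Phi=0$ at the midpoint of any two vertices. A maximum of quasi-concave functions with uniform error below $1/10$ therefore needs $2^p$ pieces.
\end{example}

We turn to criteria that depend on the whole distribution $F$ of an outcome in $[0,1]$. Definition~\ref{def:cert} applies with $\D$ the set of all such distributions, and with $u^\top x$ replaced by $\int u\,dF$ for bounded measurable $u$. Let $Q^*_\Phi(\eps)$ be the supremum of $Q_\Phi(\eps)$ over all populations with any finite number of treatments.

\begin{thm}\label{thm:dist}
If $|\Phi(F)-\Phi(F')|\le\int_0^1|F(y)-F'(y)|\,dy$ for all $F,F'$, then, for universal constants $c,C>0$,
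\[
\frac{c\,\eps}{\log(2/\eps)}\,\Cert_\Phi(12\eps)-1\ \le\ Q^*_\Phi(\eps)\ \le\ \frac{C\log^3(2/\eps)}{\eps^2}\,\Cert_\Phi(\eps/21).
\]
In particular, $Q_\Phi^*$ is bounded by a polynomial in $1/\eps$ if and only if $\Cert_\Phi$ is.
\end{thm}

This lower bound uses about $1/\eps$ treatments. For Gini welfare, two are enough.

\begin{prop}\label{prop:gini}
Let $\Phi(F)=\frac12\int_0^1(1-F(y))^2dy$. Then $\log Q^*_\Phi(\eps)\asymp\eps^{-1/2}$ as $\eps\to0$, and the same holds when treatments are binary. Moreover, fix $A>0$. For large $N$ and every learner making at most $N^A$ calls, there are a population with a binary treatment and a class with $\VC(\Pi)=O(\log^3N)$ on which the regret exceeds $c_A(\log N)^{-2}$ with probability at least $1/2$, where $c_A>0$ depends only on $A$.
\end{prop}

With experimental data, exact empirical welfare maximization has regret $O(\sqrt{\VC(\Pi)/N})$ on the same classes \citep{KT21}.

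\section{Conclusion}\label{sec:concl}

For Lipschitz criteria of finitely many moments, the number of linear welfare problems needed to find a near-optimal lottery is essentially the number needed to certify one. This gives a global optimization method that preserves the oracle inequality, and a lower bound that limits every method built on a linear or concave solver.

The results count calls. They do not bound the running time of the solver, and they do not restrict algorithms that exploit the internal structure of a particular class. For distributional criteria, the bookkeeping of our procedure is exponential in $1/\eps$, up to a logarithm in the exponent, even when the number of calls is polynomial. We leave open the exact exponent for smooth criteria with $k_+<k_0$, and a counterpart of Theorem~\ref{thm:dist} for all criteria under binary treatments.

\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

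\textit{Notation.} Distances are in the supremum norm unless indicated, and $\Lambda=p\log(2/\eps)>1$. Constants $c,C$ may change between lines. A vector $u$ \emph{cuts off} a point $a$ from $\K$ if $u^\top a>h_\K(u)$. A certificate is thus a set of vectors that cuts off all points of sufficiently high welfare. In $\R^p$ we may take $\K$ compact, and one vector then cuts off any compact convex set disjoint from $\K$.

We use the following result of \citet{HW}. For a family of sets of VC dimension $v$, a finitely supported probability measure and $\gamma\in(0,1)$, there is a subset of the support, of size at most $C(v/\gamma)\log(2v/\gamma)$, that meets every member of the family with probability at least $\gamma$.

\section{Some useful lemmas}

\begin{lem}[Calculating certificate numbers]\label{lem:calc}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item $\Cert_\Phi$ is nonincreasing, and $\Cert_\Phi(\eps)\le e^\Lambda$ under Assumption~\ref{ass:basic}.
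\item Let $\psi_j\le\Phi$, $j\le n$, be continuous quasi-concave functions on compact convex sets $\D_j\subset\D$. If each $x\in\D$ lies in some $\D_j$ with $\psi_j(x)\ge\Phi(x)-\eps/2$, then $\Cert_\Phi(\eps)\le n$.
\item If $a_1,\ldots,a_n\in\D$ satisfy $\Phi(a_j)>\sup_\K\Phi+\eps$ and all their pairwise midpoints lie in the convex set $\K\subset\D$, then $\Cert_\Phi(\eps)\ge n$.
\item If $T:\D\to\D'$ is affine and $|\Phi'(Tx)-\Phi(x)|\le\eta$ on $\D$, then $\Cert_\Phi(\eps+2\eta)\le\Cert_{\Phi'}(\eps)$.
\end{enumerate}
Parts (ii)--(iv) hold for every $\eps>0$.
\end{lem}

\begin{proof}
(i) Monotonicity is immediate. Cover $\D$ by $\lceil1/\eps\rceil^p$ closed cubes of side $\eps$, and cut off each cube that misses $\K$. All remaining points are within $\eps$ of $\K$.

(ii) Let $s=\max_\K\Phi$. The sets $\{x\in\D_j:\psi_j(x)\ge s+\eps/2\}$ are compact, convex and disjoint from $\K$. They cover $\{x\in\D:\Phi(x)>s+\eps\}$.

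(iii) A vector that cuts off two of the points also cuts off their midpoint, which is impossible.

(iv) Compose a certificate for $T\K$ with $T$. If $x$ is not cut off, then $\Phi(x)\le\Phi'(Tx)+\eta\le\sup_{T\K}\Phi'+\eps+\eta\le\sup_\K\Phi+\eps+2\eta$.
\end{proof}

\begin{lem}[Certificates with a margin]\label{lem:margin}
Let $\K\subset\D$ be nonempty, compact and convex, with $\Phi\le s$ on $\K$, and let $r>0$. There are at most $\Cert_\Phi(\eps)$ vectors in $\mathcal U$ such that every $a\in\D$ with $\Phi(a)>s+r+\eps$ satisfies $u^\top a\ge h_\K(u)+r-\eps$ for one of them.
\end{lem}

\begin{proof}
On $\K'=(\K+B(0,r))\cap\D$ we have $\Phi\le s+r$. An $\eps$-certificate for $\K'$ therefore cuts off all the points $a$ in question. Let $O$ be the set of points of $\D$ cut off by one of its vectors, and suppose $O\ne\emptyset$. This set is convex and disjoint from $\K+B(0,r)$. By separation there is $v$ with $\|v\|_1=1$ and $v^\top(a-x)\ge r$ for all $a\in O$ and $x\in\K$. Rounding the coordinates of $v$ toward zero gives $u\in\mathcal U$ with $\|u-v\|_1\le\eps$. Since $\|a-x\|\le1$, we obtain $u^\top(a-x)\ge r-\eps$.
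\end{proof}

For the next lemma, identify a policy on $n$ cells with its array of indicators in $\R^{n\times J}$. For an array $z$ whose rows are probability vectors, let $P_z$ assign the cells independently according to those rows.

\begin{lem}[Tail probabilities under averaging]\label{lem:tail}
Let $z=\sum_j\alpha_jz^j$ be a convex combination of arrays with all entries at least $\theta$. Let $H=\{\pi:\langle w,\pi\rangle>b\}$. If $P_{z^j}(H)\ge e^{-\Lambda}$ for every $j$, then $P_z(H)\ge\exp(-32\Lambda/\theta^4)$.
\end{lem}

\begin{proof}
Let $y^j$ be the mean of $\pi$ under $P_{z^j}(\cdot\mid H)$, so that $\langle w,y^j\rangle>b$. Relative entropy with respect to a product measure dominates the sum of the marginal relative entropies. Hence $\sum_i\KL(y^j_i\|z^j_i)\le-\log P_{z^j}(H)\le\Lambda$. By joint convexity, $y=\sum_j\alpha_jy^j$ satisfies
\[
\sum_i\KL(y_i\|z_i)\le\Lambda,\qquad\langle w,y\rangle>b .
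\]
By Pinsker's inequality, a row of $y$ with an entry below $\theta/2$ contributes at least $\theta^2/2$ to the sum. There are thus at most $2\Lambda/\theta^2$ such rows. Replace each by a point mass on a treatment that maximizes $w_{it}$, and call the result $y'$. Each replaced row has relative entropy at most $\log(1/\theta)\le1/\theta$. Therefore $\KL(P_{y'}\|P_z)\le3\Lambda/\theta^3$ and $\langle w,y'\rangle>b$.

Under $P_{y'}$, the variable $\xi=\langle w,\pi-y'\rangle$ is a sum of independent centered terms $\xi_i$, all of whose atoms have probability at least $\theta/2$. So $\E\xi_i^4\le(2/\theta)(\E\xi_i^2)^2$. Since $2/\theta\ge3$, also $\E\xi^4\le(2/\theta)(\E\xi^2)^2$. Unless $\xi=0$ almost surely, the Cauchy--Schwarz and H\"older inequalities give
\[
P_{y'}(\xi\ge0)\ge\frac{(\E|\xi|)^2}{4\E\xi^2}\ge\frac{(\E\xi^2)^2}{4\E\xi^4}\ge\frac\theta8 .
\]
In either case $P_{y'}(H)\ge\theta/8$. By data processing, $P_{y'}(H)\log(1/P_z(H))\le3\Lambda/\theta^3+\log2$, and the claim follows.
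\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

We first bound the number of calls in one test, at mesh $\eps$ and level $s$. Write $\kappa=\Cert_\Phi(\eps)$. Since $|\mathcal U|\le2^p\binom{\lfloor p/\eps\rfloor+p}{p}\le\{2e(1+1/\eps)\}^p$, we have $\log|\mathcal H|\le C\Lambda$.

\textbf{Part 1: Little weight is created.} Consider any moment during Step~2. Step~1 did not stop, so $\Phi\le s+\eps$ on $\conv S$. Apply Lemma~\ref{lem:margin} to $\conv S$ with $r=3\eps$. It gives at most $\kappa$ vectors such that each $a\in G$ with $\Phi(a)>s+5\eps$ satisfies $u^\top a\ge h_{\conv S}(u)+2\eps$ for one of them. For each such $u$ choose $b\in\eps\Z$ with
\[
h_{\conv S}(u)<b\le h_{\conv S}(u)+\eps .
\]
The resulting halfspaces $\{x:u^\top x\ge b\}$ belong to $\mathcal H$. They miss $S$, so their weights have never been set to zero. Each of the balls $B(a,\eps)$ lies in one of them, so every doubling so far has doubled at least one of their weights. A weight starts at $1/|\mathcal H|$ and is doubled only while it is below $1$. The number of doublings so far is therefore at most
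\[
D=\kappa\lceil\log_2|\mathcal H|\rceil .
\]
The moment was arbitrary, so this bound holds for the whole test, and Step~2 always terminates. Each doubling adds less than $1$ to the total weight. Including the initial weight, at most $1+D$ is ever created.

\textbf{Part 2: Welfare is low on $\conv M$.} The set $M$ contains $S$, so it is nonempty. Let $y\in\conv M$. By Carath\'eodory's theorem, $y$ is a convex combination of at most $p+1$ points of $M$. A halfspace containing $y$ contains one of these points. The halfspaces containing $y$ thus have total weight below $1$. Choose $a\in G$ with $y\in B(a,\eps)$. Since Step~2 has terminated, $\Phi(a)\le s+5\eps$. Hence $\Phi\le s+6\eps$ on $\conv M$.

\textbf{Part 3: Each query makes progress.} Apply Lemma~\ref{lem:margin} to $\conv M$ with $r=6\eps$. Every $a\in R$ has $\Phi(a)>s+13\eps$, so it satisfies
\begin{equation}\label{eq:far}
u^\top a\ge h_{\conv M}(u)+5\eps
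\end{equation}
for one of $\kappa$ vectors in $\mathcal U$. The vector chosen in Step~3 therefore satisfies \eqref{eq:far} for at least $|R|/\kappa$ points of $R$. Suppose the query does not abandon the mesh, and let $x$ be the point added to $S$.

If $x\in M$, then $u^\top\hat\mu(\pi)+2\eps\le u^\top x+4\eps<h_{\conv M}(u)+5\eps$. All points satisfying \eqref{eq:far} are deleted. This case occurs at most $1+\kappa\log|G|$ times.

If $x\notin M$, the query destroys weight at least $1/(p+1)$. By Part~1, this case occurs at most $(p+1)(1+D)$ times.

A test thus makes at most $Cp\Lambda\kappa$ calls. There are $O(\log(2/\eps))$ tests per mesh and $O(\log(2/\eps))$ meshes. Since $\Cert_\Phi$ is nonincreasing, the bound on calls follows.

\textbf{Part 4: Regret.} Consider a mesh $\eta\ge\delta$. Every $\hat\mu(\pi)$ is within $2\eta$ of $G$, so this mesh is not abandoned. For any lottery $\rho$, choose $a\in G$ within $\eta$ of $\mu(\rho)$. For every query $u$ with answer $\pi$,
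\[
u^\top a\le u^\top\hat\mu(\rho)+2\eta\le u^\top\hat\mu(\pi)+2\eta ,
\]
so $a$ is never deleted. Since $s_+$ is excluded, $\Phi(a)\le s_++13\eta$, and hence $W(\rho)\le s_-+15\eta$. The lottery found at $s_-$ has estimated moments within $3\eta$ of a point with welfare above $s_-$. Its welfare is therefore at least $s_--4\eta$, and its regret is at most $19\eta$.

If $\delta\le1/4$, one of the meshes satisfies $\delta\le\eta\le\max\{\eps,2\delta\}$. The final selection loses at most $2\delta$, so $\Reg(\hat\rho)\le19\eps+40\delta$. If $\delta>1/4$, the bound holds because regret never exceeds $1$. \qed

\section{Proof of Theorem \ref{thm:lower}}

Let $\kappa=\Cert_\Phi(8\eps)$. Choose a compact convex $\K\subset\D$ that attains this value, and put $s=\max_\K\Phi$. Let $G'=(1-\eps)G+\eps x_0$, which is a $2\eps$-net of $\D$ with at most $e^\Lambda$ points. With $\eta=r_0\eps\le\eps$, the ball of radius $\eta$ around any point of $\conv G'$ lies in $\D$.

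Put $\gamma=\exp(-32\Lambda/\theta^4)$. Let $n$ be the smallest multiple of $n_0$ with $n\ge2b_0^2\eta^{-2}\log(4p/\gamma)$. Use $X_2$ to split each value of $X_1$ into $n/n_0$ equally likely cells. All policies below are constant on these $n$ cells, so a linear call amounts to maximizing $\langle w,\pi\rangle$ for some $w\in\R^{n\times J}$. Write $\mu(z)$ for the moment vector of an array $z$ of assignment probabilities. For each $a\in G'$, fix an array $z(a)$ with entries at least $\theta$ and $\mu(z(a))=a$.

By Hoeffding's inequality, $P_z(\|\mu(\pi)-\mu(z)\|>\eta)\le\gamma/2$ for every $z$. Let $\tilde P_z$ be $P_z$ conditioned on $\|\mu(\pi)-\mu(z)\|\le\eta$.

\textbf{Part 1: A small class of decoys.} Let $\mathcal I$ consist of all convex combinations $z=\sum_{j=0}^p\alpha_jz(a_j)$ with $a_j\in G'$, with weights that are multiples of $1/\lceil p/\eps\rceil$, and with $\dist(\mu(z),\K)\le3\eps$. Then $\mathcal I\ne\emptyset$ and $\log|\mathcal I|\le Cp\Lambda$.

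Halfspaces in $\R^{n\times J}$ have VC dimension $nJ+1$. For each $z\in\mathcal I$, use the theorem of \citet{HW} to choose a subset of the support of $\tilde P_z$ that meets every open halfspace of $\tilde P_z$-probability at least $\gamma/2$. Let $\Pi_0$ be the union of these subsets. It satisfies \eqref{eq:size}, even after one policy is added. Its moment vectors lie in $\D$ and within $4\eps$ of $\K$. Consequently,
\begin{equation}\label{eq:decoy}
W(\rho)\le s+4\eps\quad\text{for every lottery $\rho$ on }\Pi_0 .
\end{equation}
For any $w$, the halfspace $H_w=\{\pi:\langle w,\pi\rangle>\max_{\pi'\in\Pi_0}\langle w,\pi'\rangle\}$ misses $\Pi_0$. Hence
\begin{equation}\label{eq:net}
P_z(H_w)<\gamma\quad\text{for every $w$ and every }z\in\mathcal I .
\end{equation}
If $\kappa=1$, the probability bound in the theorem is trivial and we take $\Pi=\Pi_0$. Assume from now on that $\kappa\ge2$.

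\textbf{Part 2: A hard set of targets.} Let $A=\{a\in G':\Phi(a)>s+6\eps\}$. Call $E\subset A$ \emph{remote} if it is empty or $\dist(\conv E,\K)>2\eps$. One vector cuts off the closed $2\eps$-neighborhood of the convex hull of a remote set. Every point of $\D$ with welfare above $s+8\eps$ is within $2\eps$ of $A$. By the choice of $\K$, the set $A$ therefore cannot be covered by $\kappa-1$ remote sets.

Put $\tau=\Lambda/(\kappa-1)$. There is a nonempty $A'\subset A$ of which no remote set contains more than a fraction $\tau$. Otherwise, greedy removal of $\kappa-1$ remote sets would leave fewer than $|A|e^{-\Lambda}\le1$ points, and would thus cover $A$.

\textbf{Part 3: The hidden policy.} Draw $a$ uniformly from $A'$, draw $\pi^\circ$ from $\tilde P_{z(a)}$, and set $\Pi=\Pi_0\cup\{\pi^\circ\}$. Then $\mu(\pi^\circ)\in\D$ and $W(\pi^\circ)>s+5\eps$.

Fix $w$. We claim that $E_w=\{a\in A:P_{z(a)}(H_w)\ge e^{-\Lambda}\}$ is remote. If not, some convex combination of $p+1$ points of $E_w$ is within $2\eps$ of $\K$. Round $p$ of its weights down to multiples of $1/\lceil p/\eps\rceil$ and add the remainder to the last. This moves the combination by at most $\eps$. The same weights applied to the arrays $z(a)$ give some $z\in\mathcal I$. Lemma~\ref{lem:tail} yields $P_z(H_w)\ge\gamma$, contradicting \eqref{eq:net}.

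Since $\tilde P_z\le2P_z$ and $\kappa\le e^\Lambda$, it follows that
\begin{equation}\label{eq:expose}
P(\pi^\circ\in H_w)\le\tau+2e^{-\Lambda}\le4\Lambda/\kappa\quad\text{for every }w .
\end{equation}

\textbf{Part 4: Adaptive calls.} Fix a deterministic solver for $\Pi_0$. The solver for $\Pi$ gives the same answer unless $\pi^\circ$ strictly raises the optimal value. Condition on the randomness of the procedure, including any data, which is independent of $\pi^\circ$. Run the procedure against the solver for $\Pi_0$, and let $w_1,\ldots,w_q$ be its calls. If $\pi^\circ$ lies in none of $H_{w_1},\ldots,H_{w_q}$, the run against $\Pi$ is identical and has the same output.

By \eqref{eq:decoy}, this output can succeed only if its support has exactly one policy $\pi'$ outside $\Pi_0$, and $\pi'=\pi^\circ$. Taking $w=\pi'$ gives $\pi'\in H_w$, so this event also has probability at most $4\Lambda/\kappa$ by \eqref{eq:expose}. A union bound proves the theorem for linear calls.

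Now let a call maximize a quasi-concave function $g$. Let $E$ be the finite set of cell-constant policies whose addition to $\Pi_0$ strictly raises the maximum of $g$ over lotteries. For each $\pi\in E$ there are $\lambda_\pi\in(0,1]$ and $y_\pi\in\conv\Pi_0$ such that $z_\pi=\lambda_\pi\pi+(1-\lambda_\pi)y_\pi$ satisfies $g(z_\pi)>\max_{\conv\Pi_0}g$. Suppose that a convex combination $\sum_{\pi\in E}\alpha_\pi\pi$ lies in $\conv\Pi_0$. Then the average of the $z_\pi$ with weights proportional to $\alpha_\pi/\lambda_\pi$ also lies in $\conv\Pi_0$, contradicting quasi-concavity. The polytopes $\conv E$ and $\conv\Pi_0$ are therefore disjoint, so $E\subset H_w$ for some $w$. The preceding argument applies unchanged. \qed

\section{Proofs for Section \ref{sec:est}}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
Integrating the tail bound in Assumption~\ref{ass:scores} gives $\E\delta\le C\sqrt{\VC(\Pi)/N}$. Part (i) then follows from Theorem~\ref{thm:upper}.

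For part (ii), apply Theorem~\ref{thm:lower} with $\eps=a\sqrt{\log N/N}$ and $a\ge1$. For large $N$, its classes satisfy $\VC(\Pi)\le\log_2|\Pi|\le C'\log N$, with $C'$ independent of $a$. We may assume $\Cert_\Phi(8\eps)\ge2$, so that $\VC(\Pi)\ge1$. If $a\ge2C_0\sqrt{C'}$, then \eqref{eq:guarantee} and Markov's inequality give $P(\Reg(\hat\rho)\le\eps)\ge1/2$ on each of these classes. Hence $q+1\ge\Cert_\Phi(8\eps)/(8\Lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cv}]
The argument follows the proof of Theorem~2.1 in \citet{AWZ}. Put
\[
\Delta=\max_{\ell,k}\bigl\{|\hat W_{\ell k}-W(\hat\rho_{\ell k})|-\log\ell/\sqrt N\bigr\}.
\]
The support of $\hat\rho_{\ell k}$ has at most $p+1$ policies and is independent of fold $k$. Apply Assumption~\ref{ass:scores} to this support, conditionally on the other folds. A union bound gives
\[
P(\Delta>C/\sqrt N+u)\le KC_2e^{-C_3Nu^2/K}\sum_{\ell\ge1}e^{-C_3(\log\ell)^2/K}.
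\]
The series converges, so $\E\Delta\le C/\sqrt N$. By the definitions of $\hat k$ and $\hat\ell$, for every $\ell$,
\[
W(\hat\rho_{\hat\ell\hat k})\ge\frac1K\sum_k\hat W_{\hat\ell k}-\frac{\log\hat\ell}{\sqrt N}-\Delta
\ge\frac1K\sum_kW(\hat\rho_{\ell k})-\frac{2\log\ell}{\sqrt N}-2\Delta .
\]
Take expectations, and bound the regret of each $\hat\rho_{\ell k}$ as in Corollary~\ref{cor:stat}(i). The scheme consists of $KL$ runs of the procedure, which gives the bound on calls.
\end{proof}

\section{Proofs for Section \ref{sec:prop}}

\begin{proof}[Proof of Theorem \ref{thm:curv}]
\textbf{Upper bound.} Fix $\bar x\in\D$ and put $v=\nabla\Phi(\bar x)$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of the restricted Hessian with nonnegative eigenvalues. Its rank is at most $k_0$. The Hessian is negative definite on the kernel of $P+vv^\top$. Hence, for large $\lambda$,
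\[
\nabla^2\Phi(\bar x)-\lambda vv^\top-\lambda P\prec0 .
\]
Let $\chi(s)=-\lambda^{-1}e^{-\lambda(s-\Phi(\bar x))}$, an increasing bijection from $\R$ onto $(-\infty,0)$. The Hessian of
\[
g_\beta(x)=\chi(\Phi(x))-\tfrac\lambda2\|Px-\beta\|_2^2
\]
does not depend on $\beta$, and at $\bar x$ it equals the matrix above. All the $g_\beta$ are therefore concave on one closed ball $U$ around $\bar x$. The functions $\psi_\beta=\chi^{-1}\circ g_\beta$ are quasi-concave on $U$ and satisfy
\[
\Phi(x)-C\|Px-\beta\|_2^2\le\psi_\beta(x)\le\Phi(x).
\]
Let $\beta$ range over a $c\sqrt\eps$-net of $PU$, which has $O(\eps^{-k_0/2})$ points. Finitely many such balls cover $\D$, and Lemma~\ref{lem:calc}(ii) gives the upper bound.

\textbf{Lower bound.} Suppose $k_+\ge1$. By continuity, $k_+$ is attained at an interior point $\bar x$. Put $v=\nabla\Phi(\bar x)$, and let $E\subset v^\perp$ be a $k_+$-dimensional subspace on which the Hessian is positive definite. Use coordinates $(y,z)\mapsto\bar x+y+zv$ with $y\in E$ and $z\in\R$. By the implicit function theorem, the level set through $\bar x$ is locally a graph $z=f(y)$, where
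\[
f(0)=0,\qquad\nabla f(0)=0,\qquad\nabla^2f(0)=-\nabla^2\Phi(\bar x)|_E/\|v\|_2^2 .
\]
Choose $r,c_1>0$ so that the cylinder $\{\|y\|_2\le r,\ |z|\le r\}$ lies in $\D$, and on it $\partial_z\Phi\ge c_1$, $|f|\le r/2$ and $\nabla^2f\preceq-c_1I$. Let $\K$ be the part of the cylinder where $z\le f(y)$. It is convex, and $\max_\K\Phi=\Phi(\bar x)$.

For small $\eps$, the points $a_y=(y,f(y)+2\eps/c_1)$ lie in the cylinder and have welfare at least $\Phi(\bar x)+2\eps$. Strong concavity gives
\[
\frac{f(y)+f(y')}2\le f\Bigl(\frac{y+y'}2\Bigr)-\frac{c_1}8\|y-y'\|_2^2 .
\]
So the midpoint of $a_y$ and $a_{y'}$ lies in $\K$ whenever $\|y-y'\|_2\ge4\sqrt\eps/c_1$. A packing with this separation has at least $c\eps^{-k_+/2}$ points, and Lemma~\ref{lem:calc}(iii) applies.

\textbf{Genericity.} We always have $k_+\le k_0$. By continuity of eigenvalues and compactness of $\D$, a small $C^2$ perturbation can neither decrease $k_+$ nor increase $k_0$. Equality is thus an open condition. For density, let $\bar x$ attain $k_0$ and add $\tau\|x-\bar x\|_2^2$ to $\Phi$, with $\tau>0$ small. The gradient at $\bar x$ is unchanged, and its $k_0$ nonnegative eigenvalues become positive.
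\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
For an integer $p$, use the moments $x_j=P(Y\ge j/p)$, $j=1,\ldots,p$. They range over $\D_p=\{1\ge x_1\ge\cdots\ge x_p\ge0\}$, which we identify with the distributions on $\{0,1/p,\ldots,1\}$. Let $\Phi_p$ be the restriction of $\Phi$ to these distributions. It is $1$-Lipschitz in the supremum norm. Rounding the outcome down to the grid changes welfare by at most $1/p$. The proof of Lemma~\ref{lem:calc}(iv) applies to distributions for the maps used below, since composition with each of them takes expected utilities to expected utilities.

For the upper bound, take $p=\lceil21/\eps\rceil$. Lemma~\ref{lem:calc}(iv), applied to the inclusion map, gives $\Cert_{\Phi_p}\le\Cert_\Phi$. Run the procedure for $\Phi_p$ with mesh $\eps/21$ and $\hat\mu=\mu$. Its regret for $\Phi$ is at most $19\eps/21+2/p\le\eps$, and Theorem~\ref{thm:upper} bounds the calls.

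For the lower bound, take $p=\lceil1/\eps\rceil$, $n_0=1$, and treatments $t=0,\ldots,p$ with $Y^*(t)=t/p$. Let $x_0$ represent the uniform distribution on the grid. Assumption~\ref{ass:rich} holds on $\D'=(1-\eps)\D_p+\eps x_0$ with $\theta=\eps/(p+1)$. Rounding and then mixing with $x_0$ is an affine map into $\D'$ that changes welfare by at most $2\eps$. By Lemma~\ref{lem:calc}(iv), the certificate number of $\Phi_p$ on $\D'$ at tolerance $8\eps$ is at least $\Cert_\Phi(12\eps)$. Theorem~\ref{thm:lower} now gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gini}]
For bounded measurable $g$,
\[
\Phi(F)=\int_0^1g\,(1-F)\,dy-\tfrac12\|g\|_{L_2}^2+\tfrac12\|g-(1-F)\|_{L_2}^2 .
\]
The first term is the expectation of the utility $u_g(y)=\int_0^yg$. The monotone functions from $[0,1]$ to $[0,1]$ have an $L_2$ net of radius $\sqrt\eps$ with at most $\exp(C\eps^{-1/2})$ elements \citep[Theorem~2.7.5]{VW}. The utilities $u_g$ with $g$ in this net form an $\eps$-certificate for every $\K$. Theorem~\ref{thm:dist} gives $\log Q^*_\Phi(\eps)\le C\eps^{-1/2}$.

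For the lower bound, take $p=4k$ equally likely groups. Group $j$ has $Y^*(0)=(j-1)/p$ and $Y^*(1)=j/p$. If a fraction $z_j$ of group $j$ is treated, then
\[
x_j=P(Y\ge j/p)=\frac{p-j+z_j}p,\qquad\Phi_p(x)=\frac1{2p}\sum_jx_j^2 .
\]
Let $\D$ be the box given by $z\in[1/4,3/4]^p$, with center $x_0$. Assumption~\ref{ass:rich} holds with $J=2$, $n_0=p$, $b_0=1$, $\theta=1/4$ and $r_0=1/(4p)$.

For $\sigma\in[-1,1]^k$, let $x(\sigma)=x_0+v(\sigma)/(4p)$, where the $i$th block of four coordinates of $v(\sigma)$ is $\sigma_i(1,-1,-1,1)$. The coordinates of $x_0$ are affine in $j$, so $x_0^\top v(\sigma)=0$ and
\[
\Phi_p(x(\sigma))=\Phi_p(x_0)+\frac{\|\sigma\|_2^2}{8p^3}.
\]
Let $\K=\{x(\sigma):\sigma\in[-1,1]^k,\ \|\sigma\|_2^2\le3k/4\}$. A greedy packing and Hoeffding's inequality give at least $e^{k/8}$ sign vectors with pairwise Hamming distance at least $k/4$. Their images have all pairwise midpoints in $\K$, and have welfare at least $\max_\K\Phi_p+1/(128p^2)$. By Lemma~\ref{lem:calc}(iii), the certificate number on $\D$ at tolerance $8\eps$ is at least $e^{p/32}$ whenever $\eps\le1/(2000p^2)$.

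Taking the largest admissible $p$ and applying Theorem~\ref{thm:lower} shows that $\exp(c\eps^{-1/2})$ calls are necessary for small $\eps$. For the last assertion, take $k=\lceil8(A+1)\log N\rceil$ and $\eps=1/(2000p^2)$. Then $e^{p/32}\ge N^{A+1}$, so the success probability in Theorem~\ref{thm:lower} tends to zero for $q\le N^A$. By \eqref{eq:size}, the classes have VC dimension $O(p^2\log p)=O(\log^3N)$.
\end{proof}

\end{document}
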